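\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bo}{\boldsymbol{\omega}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Lh}{\hat{\mathcal{L}}}
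\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lam}{\lambda_{\mathrm{lasso}}}
\newcommand{\opn}{|||\bS|||_\infty}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of the Gaussian Approximation Bound\\ for Debiased Time Score Matching using an Extremal Direction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the finite-sample Gaussian approximation bound of Williams, Wang, Ying, Liu and Kolar for their debiased estimator of a differential parameter. The idea is to compare the studentized estimator, at each threshold, with a sample mean in a deterministic direction of largest or smallest variance. The only outside input is the classical Berry--Esseen inequality. The proof needs no bound on the ratio of the estimated variance to the true one, and it removes one hypothesis and one error term. It also avoids a step in which the original proof omits a cross term. Two examples show that, where the original statement and its proof use different conventions, those of the proof are necessary.
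\end{abstract}

\section{Introduction}

When a distribution drifts, the rate at which its parameters move is often of more interest than their values. This rate, the differential parameter, can be sparse even when the model is dense.

\citet{W} estimate the differential parameter of an exponential family by $\ell_1$-penalized time score matching and then debias the estimate. They call the result SparTSM+. Their main theorem (Theorem 6.5, restated as Theorem E.8) is a Gaussian approximation bound (GAB) for the studentized estimator.

Their proof expands the estimator into a leading term and three remainders, around a column of the inverse population Hessian. It draws on five lemmas (D.4, E.1, E.2, E.6 and E.7). These include a consistency bound for the variance estimator and a quantitative Slutsky lemma taken from \citet{BK}. The consistency bound omits a cross term, and restoring that term leads to a weaker bound than the one stated.

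We prove the stated bound in about a page, without auxiliary lemmas. The leading term may be taken along any deterministic vector close to the inverse Hessian column, and we take the one whose variance is extremal. The effect of the estimated direction on the variance then has a known sign, so it does not have to be estimated.

\section{Background}

We recall the estimator and the one result on which the proof relies. Norms are defined in Appendix~\ref{app:not}.

\subsection{Time Score Matching and Debiasing \citep{W}}

Let $(t_i,\bx_i)$, $i\le n$, be independent, with $t_i$ uniform on $[0,1]$ and $\bx_i\mid t_i\sim q_{t_i}$, where
\[
q_t(\bx)\propto\exp\langle\bth^*(t),\bff(\bx)\rangle,\qquad \bff(\bx)\in\R^k .
\]
Write $\bmu(t)=\E_{q_t}\bff$. Fix a Lipschitz weight $g$ with $0\le g\le C_g$ and $g(0)=g(1)=0$. The sample objective, based on the criterion of \citet{Choi}, is
\[
\Lh(\ba)=\frac1n\sum_{i=1}^n m_{\ba}(\bx_i,t_i),\qquad
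m_{\ba}(\bx,t)=g(t)\langle\ba,\bff(\bx)-\bmu(t)\rangle^2+2g'(t)\langle\ba,\bff(\bx)\rangle .
\]
It is quadratic, with Hessian $\hat\bH$. Fix a coordinate $j$. The estimator $\tilde\alpha_j$ is defined by
\begin{align}
\hat\ba&\in\argmin_{\ba}\ \Lh(\ba)+\lam\|\ba\|_1,\label{eq:lasso}\\
\tilde\bo_j&\in\argmin_{\bo}\ \tfrac12\bo^\top\hat\bH\bo-\bo^\top\be_j+\lambda_j\|\bo\|_1,\label{eq:omega}\\
\tilde\alpha_j&=\hat\alpha_j-\tilde\bo_j^\top\nabla\Lh(\hat\ba).\notag
\end{align}
The vector $\tilde\bo_j$ estimates $\bo_j^*=(\E\hat\bH)^{-1}\be_j$. Let $\hat\bS(\ba)$ be the empirical covariance of the gradients
\[
\bpsi_i(\ba)=\nabla_{\ba} m_{\ba}(\bx_i,t_i)=\bH_i\ba+2g'(t_i)\bff(\bx_i),
\]
where $\bH_i=2g(t_i)(\bff(\bx_i)-\bmu(t_i))(\bff(\bx_i)-\bmu(t_i))^\top$. The variance estimator is $\hat\sigma_j^2=\tilde\bo_j^\top\hat\bS(\hat\ba)\tilde\bo_j$.

\subsection{The Berry--Esseen Inequality}

Let $Y_1,\dots,Y_n$ be i.i.d.\ with mean zero and variance $v^2>0$. The distribution function of $\sum_iY_i/(v\sqrt n)$ is uniformly within $C_0\E|Y_1|^3/(v^3\sqrt n)$ of the standard normal distribution function $\Phi$, where $C_0<1$ \citep{Shev}. In particular, if $|Y_1|\le b$, then
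\begin{equation}\label{eq:BE}
\sup_{z\in\R}\Big|\Pp\Big\{\frac1{v\sqrt n}\sum_{i=1}^nY_i\le z\Big\}-\Phi(z)\Big|\le\frac{b}{v\sqrt n}.
\end{equation}

\section{Formulation and Motivation}\label{sec:form}

Let $\ba^*$ be the true differential parameter, and put
\[
\bJ=\nabla\Lh(\ba^*),\qquad \bS=\Cov[\bpsi_1(\ba^*)],\qquad
\sigma(\bw)=(\bw^\top\bS\bw)^{1/2},\qquad \sigma_j=\sigma(\bo_j^*).
\]
We study $T=\sqrt n(\tilde\alpha_j-\alpha_j^*)/\hat\sigma_j$. Up to small errors, $T$ equals $-\sqrt n\,\tilde\bo_j^\top\bJ/\sigma(\tilde\bo_j)$. Inequality \eqref{eq:BE} does not apply to this quantity, because $\tilde\bo_j$ depends on the data.

\subsection{The Cost of the True Direction}

The usual remedy is to replace $\tilde\bo_j$ by $\bo_j^*$. With $\bv=\tilde\bo_j-\bo_j^*$, this changes the variance by
\[
\sigma(\tilde\bo_j)^2-\sigma_j^2=2\bv^\top\bS\bo_j^*+\bv^\top\bS\bv .
\]
Lemma E.2 of \citet{W} keeps only the second summand, and so their bound has no term corresponding to the first. The first is in general the larger: for $k=1$, $\bS=\bo_j^*=1$ and $\bv=\delta$, the two are $2\delta$ and $\delta^2$.

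\subsection{An Extremal Direction, not the True Direction}

Suppose that $\tilde\bo_j$ lies in a small deterministic ball $B$. Given a threshold $y$, let $\bw$ maximize $y\sigma(\bw)$ over $B$. Then $\bw$ is deterministic and
\[
y\sigma(\tilde\bo_j)\le y\sigma(\bw)
\]
with no error term. The price is $(\bw-\tilde\bo_j)^\top\bJ$ in the numerator. This is a product of two small quantities, and the bound already allows for it.

\section{Theoretical Analysis}

The following are the parts of Assumptions 6.1 and 6.2 of \citet{W} that we use.

\begin{assumption}\label{ass:lin}
$\partial_t\bth^*(t)=\ba^*$ for all $t\in[0,1]$.
\end{assumption}

\begin{assumption}\label{ass:bdd}
$\|\bff(\bx)\|_\infty\le C_f<\infty$ almost surely.
\end{assumption}

Thus $\|\bH_i\|_\infty\le C_H:=8C_gC_f^2$. Let $M$ be any almost sure bound on $\|\bpsi_i(\ba^*)\|_\infty$, for instance $C_H\|\ba^*\|_1+2C_f\|g'\|_\infty$, and let $L=C_H(2M+C_H)$.

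\subsection{Finite-sample Gaussian Approximation Bound}

\begin{theorem}[GAB]\label{thm:main}
Let Assumptions \ref{ass:lin} and \ref{ass:bdd} hold, with $\sigma_j>0$. Given $\delta_\alpha,\delta_w,\delta_\sigma,\lam,\lambda_j\in[0,1)$, let $\Ev$ be an event of probability at least $1-\epsilon$ on which
\[
\|\nabla\Lh(\ba^*)\|_\infty\le\frac{\lam}2,\quad
\|\hat\ba-\ba^*\|_1\le\delta_\alpha,\quad
\|\tilde\bo_j-\bo_j^*\|_1\le\delta_w,\quad
\|\hat\bS(\ba^*)-\bS\|_\infty\le\frac{\delta_\sigma}2 .
\]
With $C=3.3$ and any $K\ge0$, set
\begin{gather*}
\Delta_1=\frac{2CM\|\bo_j^*\|_1}{\sqrt n\,\sigma_j},\qquad
\Delta_2=\frac{\sqrt n\,(\lambda_j\delta_\alpha+\delta_w\lam+K\delta_\alpha\delta_w)}{\sigma_j},\\
\delta_C=\frac{(2L\delta_\alpha+\delta_\sigma)(\|\bo_j^*\|_1^2+\delta_w^2)+\opn\,\delta_w^2}{\sigma_j^2}.
\end{gather*}
If $\delta_C<1$, then
\[
\sup_{z\in\R}\big|\Pp\{T\le z\}-\Phi(z)\big|\le\Delta_1+\Delta_2+\frac{\delta_C}{1-\delta_C}+\epsilon .
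\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. It bounds the numerator of $T$, compares the denominator with $\sigma(\tilde\bo_j)$, and applies \eqref{eq:BE} in the extremal direction.

\paragraph{Remarks}
Theorem~\ref{thm:main} contains Theorem E.8 of \citet{W} and strengthens it in two ways. Their fifth condition on $\Ev$, namely $\|\hat\bH\bo_j^*-\be_j\|_\infty\le\lambda_j/2$, is not needed, and $K=0$ is allowed. The conditions $\sigma_j>0$ and $\delta_C<1$ are implicit in their statement.

\medskip
The rate in their Corollary 6.7 follows under their restricted eigenvalue conditions.

\begin{assumption}\label{ass:re}
For $I=\operatorname{supp}\ba^*$ and for $I=\operatorname{supp}\bo_j^*$, we have $\frac12\bd^\top\hat\bH\bd\ge\kappa\|\bd\|_2^2$ whenever $\|\bd_{I^c}\|_1\le3\|\bd_I\|_1$. Here $\kappa>0$.
\end{assumption}

\begin{corollary}\label{cor:rate}
Let Assumptions \ref{ass:lin} and \ref{ass:bdd} hold, and let Assumption~\ref{ass:re} hold with probability at least $1-\epsilon_0$. Let $k\ge2$, $s=\max(1,\|\ba^*\|_0)$ and $s_\omega=\|\bo_j^*\|_0$. Take $\lam=A\sqrt{(\log k)/n}$ and $\lambda_j=\sqrt{s_\omega}\,\lam$, with $A$ a sufficiently large constant. Then
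\[
\sup_{z\in\R}\big|\Pp\{T\le z\}-\Phi(z)\big|\le \mathcal O\Big(\frac{s\,s_\omega^{3/2}\log k}{\sqrt n}\Big)+\frac1k+\epsilon_0 .
\]
The constants depend only on upper bounds for $C_H$, $M$, $\|\bo_j^*\|_2$, $1/\sigma_j$ and $1/\kappa$.
\end{corollary}

The proof is in Appendix~\ref{app:rate}.

\subsection{Two Conventions in the Statement}

The main text and the appendix of \citet{W} differ at two points. The denominator of $\Delta_2$ is $\sigma_j^2$ in the main text and $\sigma_j$ in the proof. Also, the main text estimates $\bmu$ by a Nadaraya--Watson smoother of unspecified bandwidth, while the proof uses $\bmu$ itself and independent summands. Theorem~\ref{thm:main} follows the proof at both points, and it has to.

\begin{proposition}\label{prop:false}
Even with all five original conditions on $\Ev$ and the original value $K=C_f^2C_g$, the bound is false in general if
\textup{(a)} the denominator of $\Delta_2$ is changed to $\sigma_j^2$, or if
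\textup{(b)} $\bmu$ is replaced by a Nadaraya--Watson estimator with unrestricted bandwidth.
\end{proposition}

The proof of Theorem~\ref{thm:main} does cover estimated means once their effect is included in the bound.

\begin{proposition}\label{prop:nw}
In the estimators and in $\Ev$, replace each $\bmu(t_i)$ by any data-dependent $\hat\bmu_i$ with $\|\hat\bmu_i\|_\infty\le C_f$. Keep $\bJ$, $\bS$ and $\bo_j^*$ as defined with exact means, and take $M=C_H\|\ba^*\|_1+2C_f\|g'\|_\infty$. If also $\|\nabla\Lh(\ba^*)-\bJ\|_\infty\le\gamma$ on $\Ev$, then Theorem~\ref{thm:main} holds with $2\sqrt n\,\gamma\|\bo_j^*\|_1/\sigma_j$ added to $\Delta_2$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:conv}. Neither is used in the proof of Theorem~\ref{thm:main}.

\section{Related Works}

\subsection{Debiasing Penalized Estimators}

Debiasing is due to \citet{ZZ}, \citet{vdG} and \citet{JM}. The first step of our proof is their argument: the bias is bounded by H\"older's inequality and the optimality or feasibility condition for the estimated direction. This is what removes the fifth condition and the constant $K$. The lasso bound used for Corollary~\ref{cor:rate} is the standard one of \citet{BRT}.

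\subsection{Gaussian Approximation with an Estimated Variance}

Bounds on the Kolmogorov distance for a random ratio go back at least to \citet{MP}, and \citet{BK} give the version used by \citet{W}. \citet{KLK} prove the closest predecessor of the GAB, for the difference of two Markov networks. \citet{HKS} treat the quadratic D-trace loss. Both take the leading term along the true inverse Hessian column and prove separately that the variance estimator is consistent.

We know of no proof of the GAB other than that of \citet{W}. From it we keep the Lipschitz bound for $\hat\bS$, the use of $g(0)=g(1)=0$ to center the gradient, and the use of Berry--Esseen. We have not seen the extremal direction used in this literature.

\section{Limitations and Future Works}

The argument concerns a single coordinate and uses the fact that the objective is quadratic. Like the original, it assumes bounded features and a parameter that moves linearly in time. Proposition~\ref{prop:nw} reduces the analysis of a smoothed mean to a bound on $\gamma$. We do not determine which bandwidths make that term negligible in high dimensions.

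\appendix

\section{Notations}\label{app:not}

For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry. \citet{W} define $\opn=\sup_{\|\bv\|\le1}\|\bS\bv\|_\infty$ without fixing the norm on $\bv$. Any $\ell_p$ norm gives $\opn\ge\|\bS\|_\infty$, with equality for $p=1$. We use only the consequence
\begin{equation}\label{eq:semi}
\sigma(\bv)\le\opn^{1/2}\,\|\bv\|_1 .
\end{equation}
Empirical covariances have divisor $n$; for divisor $n-1$, double $L$. Where $T$ is undefined, it may be given any value.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Put $\Delta_3=\delta_C/(1-\delta_C)$ and $a=\opn^{1/2}\delta_w/\sigma_j$. We may assume $\Delta_1+\Delta_2+\Delta_3<1$, so that $a^2\le\delta_C<1/2$. Let $B$ be the closed $\ell_1$ ball of radius $\delta_w$ about $\bo_j^*$. Inequality \eqref{eq:semi} at $\bo_j^*$ gives $\delta_w\le a\|\bo_j^*\|_1$. By \eqref{eq:semi} and the triangle inequalities for $\sigma$ and $\|\cdot\|_1$,
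\begin{equation}\label{eq:ball}
\sigma(\bw)\ge(1-a)\sigma_j,\qquad\|\bw\|_1\le2\|\bo_j^*\|_1\qquad(\bw\in B).
\end{equation}
As $\bff$ is bounded, differentiation under the integral gives $\bmu'(t)=\Cov_{q_t}[\bff]\,\ba^*$. Hence the i.i.d.\ summands of $\bJ$ are centered:
\[
\E\bpsi_i(\ba^*)=2\int_0^1(g\bmu'+g'\bmu)\,dt=2\big[g\bmu\big]_0^1=\boldsymbol 0 .
\]

\paragraph{(1) Numerator.}
Optimality in \eqref{eq:omega} gives $\|\be_j-\hat\bH\tilde\bo_j\|_\infty\le\lambda_j$, and $\nabla\Lh(\hat\ba)=\bJ+\hat\bH(\hat\ba-\ba^*)$. So on $\Ev$, for every $\bw\in B$,
\begin{equation}\label{eq:num}
\begin{aligned}
|\tilde\alpha_j-\alpha_j^*+\bw^\top\bJ|
&=|(\be_j-\hat\bH\tilde\bo_j)^\top(\hat\ba-\ba^*)+(\bw-\tilde\bo_j)^\top\bJ|\\
&\le\lambda_j\delta_\alpha+2\delta_w\cdot\lam/2\le\sigma_j\Delta_2/\sqrt n .
\end{aligned}
\end{equation}

\paragraph{(2) Denominator.}
On $\Ev$ we have $\|\bpsi_i(\hat\ba)-\bpsi_i(\ba^*)\|_\infty\le C_H\delta_\alpha$. Bilinearity of covariance and Cauchy--Schwarz give $\|\hat\bS(\hat\ba)-\hat\bS(\ba^*)\|_\infty\le2MC_H\delta_\alpha+C_H^2\delta_\alpha^2\le L\delta_\alpha$. Since $\|\tilde\bo_j\|_1^2\le2(\|\bo_j^*\|_1^2+\delta_w^2)$,
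\[
\Big|\frac{\hat\sigma_j^2}{\sigma(\tilde\bo_j)^2}-1\Big|
\le\frac{(L\delta_\alpha+\delta_\sigma/2)\|\tilde\bo_j\|_1^2}{(1-a)^2\sigma_j^2}
\le\frac{\delta_C-a^2}{(1-a)^2}\le\Delta_3 .
\]
The last inequality rearranges to $(a-\delta_C)^2\ge0$. Thus $|\hat\sigma_j/\sigma(\tilde\bo_j)-1|\le\Delta_3<1$ on $\Ev$.

\paragraph{(3) Extremal direction.}
Fix $z$, put $y=z+\Delta_3|z|$, and choose a deterministic $\bw\in B$ that maximizes $y\sigma(\bw)$. On $\Ev\cap\{T\le z\}$,
\[
\sqrt n(\tilde\alpha_j-\alpha_j^*)\le z\hat\sigma_j\le y\sigma(\tilde\bo_j)\le y\sigma(\bw).
\]
By \eqref{eq:num} and \eqref{eq:ball}, this implies $-\sqrt n\,\bw^\top\bJ/\sigma(\bw)\le y+\Delta_2/(1-a)$. Apply \eqref{eq:BE} to $Y_i=-\bw^\top\bpsi_i(\ba^*)$, with $b=2M\|\bo_j^*\|_1$:
\[
\Pp\{T\le z\}-\epsilon
\le\Phi\Big(y+\frac{\Delta_2}{1-a}\Big)+\frac{\Delta_1}{C(1-a)}
\le\Phi(z)+\frac{\Delta_3}2+\frac{0.4}{1-a}(\Delta_1+\Delta_2).
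\]
Here we used $1/C\le0.4$, $\Phi'\le0.4$ and $|\Phi(cz)-\Phi(z)|\le|c-1|/2$ for $c\ge0$. The last holds because $\Phi-\frac12$ is odd, at most $\frac12$, and concave on $[0,\infty)$. Finally, $a^2\le\delta_C<1/2$ gives
\[
\frac{0.4}{1-a}=\frac{0.4(1+a)}{1-a^2}\le\frac34(1+\Delta_3)\le1+\frac{\Delta_3}2 .
\]
As $\Delta_1+\Delta_2<1$, we obtain $\Pp\{T\le z\}\le\Phi(z)+\Delta_1+\Delta_2+\Delta_3+\epsilon$. The same argument with $(-T,-\bJ,-z)$ in place of $(T,\bJ,z)$ gives the matching lower bound. \qed

\section{Proof of Corollary \ref{cor:rate}}\label{app:rate}

We may assume that $\rho=s\,s_\omega^{3/2}(\log k)/\sqrt n$ is less than a small constant. Note that $\|\bo_j^*\|_1=\mathcal O(\sqrt{s_\omega})$. For large $A$, Hoeffding's inequality and a union bound show that, with probability at least $1-1/k$,
\[
\|\bJ\|_\infty\le\frac{\lam}2,\qquad
\|\hat\bH\bo_j^*-\be_j\|_\infty\le\frac{\lambda_j}2,\qquad
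\Big\|\frac1n\sum_i\bpsi_i(\ba^*)\bpsi_i(\ba^*)^\top-\bS\Big\|_\infty\le\frac{\lam}4 .
\]
Since $\|\bJ\bJ^\top\|_\infty\le\lam/4$, we can take $\delta_\sigma=\lam$. Work on this event, with Assumption~\ref{ass:re} in force.

Consider either \eqref{eq:lasso} or \eqref{eq:omega}, with penalty $\lambda$ and with target $\ba^*$ or $\bo_j^*$ supported on $I$. At the target, the gradient of the quadratic part has sup norm at most $\lambda/2$. Moving from the target by $\bd$ therefore changes the objective by at least
\[
\tfrac12\bd^\top\hat\bH\bd+\tfrac\lambda2\big(\|\bd_{I^c}\|_1-3\|\bd_I\|_1\big).
\]
If the change is nonpositive, then $\|\bd_{I^c}\|_1\le3\|\bd_I\|_1$ and $\kappa\|\bd\|_2^2\le\frac32\lambda|I|^{1/2}\|\bd\|_2$. Hence $\|\bd\|_1\le4|I|^{1/2}\|\bd\|_2\le6|I|\lambda/\kappa$. So minimizers exist, and we can take $\delta_\alpha=6s\lam/\kappa$ and $\delta_w=6s_\omega\lambda_j/\kappa$.

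The two penalties and three tolerances are $\mathcal O(\rho)$, hence less than $1$. Apply Theorem~\ref{thm:main} with $K=0$ and $\opn=\|\bS\|_\infty\le M^2$. Then
\[
\Delta_1=\mathcal O\Big(\sqrt{\frac{s_\omega}n}\Big),\quad
\Delta_2=\mathcal O\Big(\frac{\sqrt{s_\omega}(s+s_\omega)\log k}{\sqrt n}\Big),\quad
\delta_C=\mathcal O\Big(s\,s_\omega\sqrt{\frac{\log k}n}+\rho^2\Big),
\]
and each is $\mathcal O(\rho)$. \qed

\section{Proofs of Propositions \ref{prop:false} and \ref{prop:nw}}\label{app:conv}

\subsection{Proof of Proposition \ref{prop:false}}

Take $k=1$, $x\in\{-1,1\}$, $f(x)=x/\tau$, $\theta^*(t)=\tau t$ and $g(t)=t(1-t)$, with $\tau>0$ fixed. Then $\alpha^*=\tau$ and $\mu(t)=\tau^{-1}\tanh t$. Let $H$ be the population Hessian with exact means. For either choice of means, $\Lh'(\alpha)=\hat H\alpha-\hat b$ with $\hat b=H\tau+O_p(n^{-1/2})$.

Set $\lam=\lambda_j=\lambda$ and $\delta_\alpha=\delta_w=2\lambda/H$, where $\lambda\to0$ and $\sqrt n\lambda\to\infty$. In both cases below, $\hat H=H+o_p(\lambda)$ and $\hat\Sigma(\alpha^*)\to\Sigma$ in probability. So, with probability tending to one,
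\[
\hat\alpha=\frac{\hat b-\lambda}{\hat H},\qquad
\tilde\omega=\frac{1-\lambda}{\hat H},\qquad
\tilde\alpha-\alpha^*=-\frac{\Lh'(\alpha^*)+\lambda^2}{\hat H},
\]
and all five conditions hold if $\delta_\sigma\to0$ slowly enough. Moreover $\hat\sigma_j\to\sigma_j$ in probability, and $\Delta_1,\delta_C,\epsilon\to0$. Only $\Delta_2$ remains in the bound.

\paragraph{(a)}
Use exact means and $\lambda^2=H\sigma_j/\sqrt n$. Then $T$ converges in law to $\mathcal N(-1,1)$, whose Kolmogorov distance from $\Phi$ exceeds $1/3$. With denominator $\sigma_j^2$, we would have $\Delta_2=4(1+K/H)/\sigma_j$. Both $K$ and $H$ are proportional to $\tau^{-2}$, and $\sigma_j$ is proportional to $\tau$. So $\Delta_2<1/3$ for large $\tau$, and the bound fails.

\paragraph{(b)}
Take $\tau=1$. For $h\in(0,1]$, let $\varphi_h$ be the $\mathcal N(0,h^2)$ density, and put
\[
\mu_h(t)=\frac{\int_0^1\varphi_h(t-u)\mu(u)\,du}{\int_0^1\varphi_h(t-u)\,du},\qquad
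\beta(h)=2\int_0^1g\,(\mu_h-\mu)^2\,dt .
\]
The denominator is at least $\Phi(1)-\frac12$ and $\mu$ is Lipschitz, so $\|\mu_h-\mu\|_\infty=\mathcal O(h)$ and $\beta(h)=\mathcal O(h^2)$. The function $\beta$ is continuous, and it is positive because $\mu_h(0)>\mu(0)$. For large $n$ we can therefore choose $h=h_n$ with $\beta(h)=n^{-1/3}$. Then $h\to0$ and $1/h=\mathcal O(n^{1/6})$.

Apply Bernstein's inequality, conditionally on $t_i$, to the numerator and denominator of the Nadaraya--Watson estimator $\hat\mu_i$. Their summands have size and variance $\mathcal O(1/h)$, so a union bound gives
\[
\max_i|\hat\mu_i-\mu_h(t_i)|=O_p\Big(\sqrt{\frac{\log n}{nh}}\Big)=o_p(n^{-1/3}).
\]
Thus $\hat\Sigma(\alpha^*)\to\Sigma$ in probability. Since $\E[2g(t)(x-\mu_h(t))^2]=H+\beta(h)$, both $\hat H-H$ and $\Lh'(\alpha^*)$ equal $n^{-1/3}(1+o_p(1))$. With $\lambda=n^{-3/10}$ we get $\Delta_2=\mathcal O(n^{-1/10})$, whereas $T\to-\infty$ in probability. \qed

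\subsection{Proof of Proposition \ref{prop:nw}}

The bounds $C_H$ and $M$ remain valid with estimated means. So step (2) of Appendix~\ref{app:main} is unchanged, and \eqref{eq:num} holds with $\nabla\Lh(\ba^*)$ in place of $\bJ$. By \eqref{eq:ball}, passing back to $\bJ$ adds at most $2\gamma\|\bo_j^*\|_1$. Hence \eqref{eq:num} holds with the enlarged $\Delta_2$, and step (3) applies as written. \qed

\end{document}
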